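\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\bra}[1]{\langle #1\vert}
\newcommand{\ket}[1]{\vert #1\rangle}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\MC}{\mathcal{M}}
\newcommand{\OC}{\mathcal{O}}

\title{A short proof of the gradient transition\\ in variational quantum search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharing one parameter among the layers of a quantum circuit can enlarge the gradient of its cost function. For variational Grover search on $n$ qubits, Volkoff and Coles found that the gradient is exponentially small below depth $2^{n/3}$, is large in the mean above depth $2^{n/2}$, and is small again when the layers are made independent. We derive all three statements from one cosine sum, using the triangle inequality, the values of the sum at multiples of $\pi$, and orthogonality. The proof takes about a page and needs no closed form, spin coherent states or search for extrema. The original theorem concerns the cost at second order in the oracle phase. By a separate argument, we extend it to the exact cost functions of both versions of the algorithm.
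\end{abstract}

\section{Introduction}

A variational quantum algorithm adjusts the angles of a random parameterized quantum circuit (RPQC) in order to lower a measured cost. This becomes impractical on a barren plateau landscape (BPL), where the gradient concentrates at zero exponentially fast in the number $n$ of qubits \cite{mcclean}. Volkoff and Coles \cite{vc} proposed correlating the angles as a remedy. Their main example is the search circuit of Jiang, Rieffel and Wang \cite{jrw}, which alternates oracle calls with collective rotations.

The main result of Ref.~\cite{vc} is a transition in the number $L\sim 2^{cn-\log_2 n}$ of oracle calls. If all rotations share one angle, there is a BPL for $c<1/3$, whereas for $c>1/2$ the BPL is absent in the sense that the mean absolute gradient stays away from zero. If the angles are independent, there is a BPL at the depth of Grover's algorithm. The proof, carried out at second order in the oracle phase, computes overlaps of $SU(2)$ coherent states and sums them to a trigonometric quotient. The removable singularities of this quotient cause most of the work. The upper bound needs the maximum of an auxiliary function, whose location is inferred by analogy with the Dirichlet kernel. The lower bound needs an interval on which the derivative has constant sign.

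In this work we leave the series unsummed, and neither problem arises. Section~\ref{sec:main} contains the whole proof. It lowers the constant in the upper bound, recovers the lower bound exactly, and extends the uncorrelated case to every angle and every $c<1$.

The remaining material is not needed for that proof. Section~\ref{sec:prob} compares the mean gradient criterion with the probabilistic definition of a BPL, since the two are not equivalent here. Section~\ref{sec:exact} removes the expansion in the oracle phase. It also covers the efficient version of the algorithm, which Ref.~\cite{vc} treats numerically.

\section{Background}

Angles are uniformly distributed on $[0,2\pi]$. We write $E$ and $P$ for expectation and probability, and $P_{\AC}$ for probability conditioned on a compact set $\AC$ of parameters. We use the definition of Ref.~\cite{vc}.

\begin{definition}[Barren plateau landscape]\label{def:bpl}
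A continuously differentiable cost $f$ has a BPL on $\AC$ with respect to $\theta_k$ if, for each $\epsilon>0$, one has $P_{\AC}(|\partial_k f|\ge\epsilon)=\OC(b^n)$ for some $0<b<1$. Here $\partial_k=\partial/\partial\theta_k$.
\end{definition}

If $\AC$ is not mentioned, it is the whole parameter space. By Markov's inequality, an exponentially small $E|\partial_k f|$ gives a BPL. The criterion for \emph{absence} of a BPL in Section~5.1 of Ref.~\cite{vc} is that $E|\partial_k f|$ be bounded away from zero as $n\to\infty$.

\subsection{Earlier approaches to gradient bounds}

The closest earlier work is Ref.~\cite{vc} itself, and we know of no other proof of its theorem. The cosine sum (\ref{eq:Q}), which we rederive, appears there. So do the ideas of integrating the derivative to obtain a lower bound and, for independent angles only, of estimating term by term. General relations between gradients and cost differences are studied in Ref.~\cite{gorge}, and gradients on small patches around a minimum in Ref.~\cite{patch}. Variational circuits with the Grover mixer in place of local rotations are analyzed in Refs.~\cite{morales,tnb,bg}.

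For the exact cost we use the hybrid argument of Ref.~\cite{bbbv} and a derivative bound for polynomials, in the spirit of Ref.~\cite{beals}. We also average over angles to pass from amplitudes to populations, as is done in Ref.~\cite{bg}. The eigenvectors in the Appendix adapt the cotangent equation of Tulsi \cite{tulsi} to alternating oracle phases. For oracle phase $\pi$ and rotation angle $2\pi/n$, the relevant eigenvectors were analyzed in Ref.~\cite{jrw}. Tuning a phase to suit the number of iterations is familiar from exact search \cite{long}.

\section{Trainability of variational search}

Let $n$ and $L$ be positive even integers, $J=\frac12\sum_{j=1}^n\sigma_y^{(j)}$, $\ket{w}=\ket{0}^{\otimes n}$ and $\Pi=\ket{w}\bra{w}$. The state $\ket{0}$ is an equal superposition of the eigenvectors $(\ket0\pm i\ket1)/\sqrt2$ of $\sigma_y$. Hence
\[
\ket{w}=\sum_{m=-n/2}^{n/2}\sqrt{p_m}\,\ket{e_m},\qquad p_m=2^{-n}\binom{n}{n/2+m},
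\]
where the $\ket{e_m}$ form an orthonormal basis of the symmetric subspace and $J\ket{e_m}=m\ket{e_m}$. The input state is $\ket{\phi_1}=(\ket{e_{n/2}}+\ket{e_{-n/2}})/\sqrt2$, and the RPQC is
\begin{equation}\label{eq:circuit}
\MC=U_L\cdots U_1,\qquad U_k=e^{i\theta_kJ}\,e^{i(-1)^{k-1}\gamma\Pi}.
\end{equation}

\subsection{Less efficient version: the transition theorem}\label{sec:main}

In this version $\gamma\in(0,\pi)$ is fixed, the target is $\ket{\phi_2}=\ket{e_0}$, and the cost is $1-|\bra{\phi_2}\MC\ket{\phi_1}|^2$. As in Ref.~\cite{vc}, we consider its second order Taylor polynomial in $\gamma$, denoted $Q(\theta_1,\dots,\theta_L)$. The correlated cost is $q(t)=Q(t,\dots,t)$.

\begin{theorem}[Volkoff and Coles, with (iii) extended]\label{thm:main}\leavevmode
\begin{enumerate}
\item[(i)] If $L\sim2^{cn-\log_2n}$ with $0<c<1/3$, then $\max|q'|$ is exponentially small, so $q$ has a BPL.
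\item[(ii)] If $L\sim2^{cn-\log_2n}$ with $c>1/2$, then $E|q'|$ is bounded away from zero as $n\to\infty$.
\item[(iii)] If the angles are independent and $L=\OC(2^{cn})$ with $c<1$, then $Q$ has a BPL with respect to every $\theta_k$.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof.} From the definitions, for real $s$,
\begin{equation}\label{eq:overlap}
\bra{\phi_2}e^{isJ}\ket{w}=\sqrt{p_0},\qquad
\bra{w}e^{isJ}\ket{\phi_1}=2^{(1-n)/2}\cos(ns/2).
\end{equation}
Put $x_\ell=\frac n2(\theta_1+\dots+\theta_\ell)$, with $x_0=0$. The amplitude $\bra{\phi_2}\MC\ket{\phi_1}$ vanishes at $\gamma=0$. By the product rule and (\ref{eq:overlap}), the oracle in $U_{\ell+1}$ contributes $i(-1)^\ell\sqrt{p_0}\,2^{(1-n)/2}\cos x_\ell$ to its $\gamma$-derivative there. Therefore
\begin{equation}\label{eq:Q}
Q=1-\Gamma D^2,\qquad D=\sum_{\ell=0}^{L-1}(-1)^\ell\cos x_\ell,\qquad \Gamma=2^{1-n}\gamma^2p_0,
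\end{equation}
and
\begin{equation}\label{eq:grad}
\partial_kQ=n\Gamma D\,T_k,\qquad T_k=\sum_{\ell=k}^{L-1}(-1)^\ell\sin x_\ell .
\end{equation}

(i) Counting terms gives $|\partial_kQ|\le n\Gamma L(L-k)$. Since $q'=\sum_k\partial_kQ$,
\begin{equation}\label{eq:upper}
\max|q'|\le\tfrac12\,n\Gamma L^3 .
\end{equation}

(ii) At $t=2\pi j/n$ we have $x_\ell=\pi j\ell$, so $D=0$ for even $j$ and $D=L$ for odd $j$. Thus $q$ changes by $\Gamma L^2$ across each of the $n$ intervals between these points, and
\begin{equation}\label{eq:lower}
E|q'|=\frac1{2\pi}\int_0^{2\pi}|q'(t)|\,dt\ge\frac{1}{2\pi}\,n\Gamma L^2 .
\end{equation}

(iii) For independent angles, $x_1,\dots,x_{L-1}$ are independent and uniform modulo $2\pi$. Cross terms then average to zero, so $E(D^2)=(L+1)/2$ and $E(T_k^2)\le(L-1)/2$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:indep}
E|\partial_kQ|\le\tfrac12\,n\Gamma L .
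\end{equation}

Finally, $p_0$ is the largest of $n+1$ probabilities that sum to one, so $1/(n+1)\le p_0\le1$. Hence $n\Gamma$ equals $2^{-n}$ up to polynomial factors, and (\ref{eq:upper}), (\ref{eq:lower}), (\ref{eq:indep}) give the thresholds $1/3$, $1/2$, $1$. \hfill$\square$

\medskip
For comparison, Eq.~(22) of Ref.~\cite{vc} is (\ref{eq:upper}) with $2/3$ in place of $1/2$, and the bound stated in its Eq.~(24) is (\ref{eq:lower}). Its uncorrelated result is the case of (iii) with $L\sim2^{n/2}/\sqrt n$ and $L-k\sim2^{c'n}$, $0<c'<1/2$.

\subsection{Large gradients in mean and in probability}\label{sec:prob}

A large mean can come from a small set. Whether $q$ has a BPL in the literal sense of Definition~\ref{def:bpl} depends on $\AC$, and (\ref{eq:grad}) settles both natural choices. Let $L\sim2^{cn-\log_2n}$.

First put $s=nt/2-\pi$ and $\AC=\{t:|s|\le1/L\}$. This window is centered on the global minimum $t=2\pi/n$. On it,
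\[
D=\sum_{\ell<L}\cos\ell s\ge\frac L2,\qquad
\Big|\sum_kT_k\Big|=\sum_{\ell<L}\ell\sin(\ell|s|)\ge\frac{|s|}{2}\sum_{\ell<L}\ell^2\ge\frac{|s|L^3}{16}.
\]
Since $L|s|$ is uniform on $[0,1]$,
\begin{equation}\label{eq:window}
P_{\AC}(|q'|<\epsilon)\le\frac{32\,\epsilon}{n\Gamma L^3}.
\end{equation}
This tends to zero when $c>1/3$. So near the minimum there is no BPL in the sense of Definition~\ref{def:bpl}, for all $c>1/2$ and indeed for all $c>1/3$.

Now take the whole circle. The sums $D$ and $T_k$ are real or imaginary parts of geometric sums with ratio $-e^{int/2}$, so each has modulus at most $1/|\cos(nt/4)|$. Hence $|q'|\le n\Gamma L/\cos^2(nt/4)$. Since $P(|\cos(nt/4)|\le y)\le y$,
\begin{equation}\label{eq:tail}
P(|q'|\ge\epsilon)\le\sqrt{n\Gamma L/\epsilon}.
\end{equation}
This is exponentially small for every $c<1$. On the whole circle, the absence of a BPL claimed in Ref.~\cite{vc} must therefore be read as the statement (ii) about the mean. Read as the negation of Definition~\ref{def:bpl}, it is false for $1/2<c<1$.

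Integrating (\ref{eq:tail}) over $\epsilon$ up to the bound (\ref{eq:upper}) gives $E|q'|\le\sqrt2\,n\Gamma L^2$, so (\ref{eq:lower}) is sharp up to a constant. In particular, at $L\sim2^{n/2}/\sqrt n$ the mean is of order $p_0$, which is of order $n^{-1/2}$. This endpoint, which is included in the remark after Eq.~(24) of Ref.~\cite{vc} but not in its main statement, just fails the criterion.

\subsection{Exact cost functions for both versions}\label{sec:exact}

When $c>1/2$, the polynomial $Q$ takes large negative values and no longer approximates the cost. We therefore also consider
\[
C=1-|a|^2,\qquad a=\bra{\tau}\MC\ket{\phi_1},\qquad h(t)=C(t,\dots,t).
\]
The less efficient version has fixed $\gamma\in(0,\pi)$ and $\tau=\phi_2$. The efficient version has $\gamma=\pi$ and $\tau=w$.

\begin{theorem}\label{thm:exact}
For both versions, statements (i)--(iii) of Theorem~\ref{thm:main} hold with $C$ and $h$ in place of $Q$ and $q$.
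\end{theorem}

\noindent\emph{Proof.} Put $\delta=2^{-n/2}$ and let $V$ be the span of $\ket{e_{\pm n/2}}$. It contains $\ket{\phi_1}$ and is invariant under rotations. A unit vector in $V$ has overlap at most $\sqrt2\delta$ with each of $\ket w$ and $\ket\tau$. An oracle call therefore moves it by at most $\sqrt2\gamma\delta$.

(i) Remove the oracles from (\ref{eq:circuit}) one at a time, starting with the first. Each is acting on a vector of $V$ when it is removed, so $|a|\le\sqrt2\delta(1+\gamma L)$. Bernstein's inequality \cite{zygmund} states that $\max|f'|\le d\max|f|$ for a trigonometric polynomial $f$ of degree at most $d$. Applied to $|a|^2$ with $d=nL$, it gives
\[
\max|h'|\le2^{1-n}nL(1+\gamma L)^2 .
\]

(ii) At $t=0$ the oracles cancel in pairs, so $h(0)\to1$. Appendix~\ref{app} shows that for $c>1/2$ there are angles $t_n$ with
\begin{equation}\label{eq:peak}
h(t_n)\to1/9 .
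\end{equation}
Since $h$ is periodic, $E|h'|\ge|h(0)-h(t_n)|/\pi\to8/(9\pi)$.

(iii) On the symmetric subspace, averaging a density matrix over $\theta_k$ is the same as measuring it in the basis $\ket{e_m}$. By a union bound, the probability that one of these $L$ measurements finds the state outside $V$ is at most $2\gamma^2\delta^2L$. Thus $E(|a|^2)\le2\delta^2(1+\gamma^2L)$. Since $|\partial_ka|\le\|J\|=n/2$,
\[
E|\partial_kC|\le nE|a|\le n\sqrt{2^{1-n}(1+\gamma^2L)},
\]
which is exponentially small for $c<1$. \hfill$\square$

\section{Conclusions}

The transition of Volkoff and Coles follows from the single sum $D$. Up to constants and the common factor $n\Gamma\approx2^{-n}$, the correlated gradient is at most $L^3$ and has mean at least $L^2$, while each uncorrelated derivative has mean at most $L$. The three thresholds are the reciprocals of these exponents. The same three statements hold for the exact costs.

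These results concern the size of gradients and do not bound the running time of an optimizer. For the second order cost with $1/2<c<1$, (\ref{eq:window}) and (\ref{eq:tail}) show that large gradients are typical near the minimum but exponentially rare under uniform initialization.

\appendix
\section{Proof of (\ref{eq:peak})}\label{app}

This appendix is used only for Theorem~\ref{thm:exact}(ii). We approximate the input state by a multiple of the difference of two exact eigenvectors, and arrange for the circuit to turn this difference into a sum. We work in the symmetric subspace, omit kets, and measure vector errors in norm.

\paragraph{Exact eigenvectors.}
Put $\kappa=\cot(\gamma/2)$ and
\[
X_\omega=\tan\frac{\omega-tJ}{2},\quad Y_\omega=\cot\frac{\omega-tJ}{2},\quad
F=\langle w,X_\omega w\rangle,\quad G=\langle w,Y_\omega w\rangle .
\]
Suppose that these are defined, that $G\ne0$, and that
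\begin{equation}\label{eq:secular}
F+\kappa^2/G=0 .
\end{equation}
With $\beta=\kappa/G$, let $u^{\pm}=(1-iX_\omega)w\pm\beta(1+iY_\omega)w$. By (\ref{eq:secular}), $\langle w,u^\pm\rangle=(1\pm i\kappa)(1\pm\beta)$. Since $(e^{\pm i\gamma}-1)(1\pm i\kappa)=-2$,
\[
e^{\pm i\gamma\Pi}u^\pm=u^\pm-2(1\pm\beta)w=-(1+iX_\omega)w\mp\beta(1-iY_\omega)w .
\]
The identities $e^{itJ}(1+iX_\omega)=e^{i\omega}(1-iX_\omega)$ and $e^{itJ}(1-iY_\omega)=-e^{i\omega}(1+iY_\omega)$ now give $e^{itJ}e^{\pm i\gamma\Pi}u^\pm=-e^{i\omega}u^\mp$. Write $u_\omega=u^+$. Because $p_m=p_{-m}$, both $F$ and $G$ are odd in $\omega$, so (\ref{eq:secular}) also holds at $-\omega$. As $L$ is even,
\begin{equation}\label{eq:eig}
\MC u_{\pm\omega}=e^{\pm i\omega L}u_{\pm\omega}.
\end{equation}

\paragraph{Choice of angle.}
Let $K=(1+\kappa^2/p_0)^{1/2}$, so that $1\le K=\OC(\sqrt n)$. For $c>1/2$ we have $2\pi/L=o(\delta/K)$. We can therefore choose $\omega$ with
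\[
\omega=(3+o(1))\,\delta/K,\qquad e^{i\omega L}=i .
\]
We solve (\ref{eq:secular}) with $t=2(\pi+\eta)/n$ and $0\le\eta<\omega$. For large $n$, the operators $X_{\pm\omega}$ and $Y_{\pm\omega}$ are defined and continuous on this range, and the following estimates are uniform in $\eta$.

For $m\neq0$ we have $\cot((\pm\omega-mt)/2)=\OC(n)$. Hence
\begin{equation}\label{eq:Y}
Y_{\pm\omega}w=\pm\frac{2\sqrt{p_0}}{\omega}\,\phi_2+\OC(n),\qquad G=\frac{2p_0}{\omega}+\OC(n)>0 .
\end{equation}
Next, $X_\omega-X_{-\omega}=2\sin\omega\,(\cos\omega+\cos tJ)^{-1}$. Its eigenvalue on $e_m$ is $\OC(n^2\omega)$ for $|m|<n/2$, because then $|mt|\le\pi-2\pi/n+\omega$. It is $(1+o(1))\omega$ for $|m|\le n^{2/3}$. Hoeffding's inequality \cite{hoeffding}, $\sum_{|m|\ge r}p_m\le2e^{-2r^2/n}$, makes the components with $n^{2/3}<|m|<n/2$ negligible. Evaluating the components $m=\pm n/2$ exactly, we obtain
\begin{equation}\label{eq:X}
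(X_\omega-X_{-\omega})w=\omega\,(w+o(1))-\lambda\phi_1,\qquad
\lambda=\frac{2\sqrt2\,\delta\sin\omega}{\cos\eta-\cos\omega}.
\end{equation}
The inner product of (\ref{eq:X}) with $w$ is $2F$. Together with (\ref{eq:Y}), this gives
\[
2(F+\kappa^2/G)=(1+o(1))\,\omega K^2-\sqrt2\,\delta\lambda
=\delta\big[(3+o(1))K-\sqrt2\,\lambda\big].
\]
At $\eta=0$ we have $\sqrt2\lambda=(8/3+o(1))K$, so the bracket is positive. As $\eta\uparrow\omega$ it tends to $-\infty$. Hence (\ref{eq:secular}) holds at some angle $t=t_n$, and there $\lambda=(3/\sqrt2+o(1))K$.

\paragraph{Final state.}
Since $\omega$ is exponentially small, (\ref{eq:Y}) gives
\[
u_{\pm\omega}=(1-iX_{\pm\omega})w+\frac{i\kappa}{\sqrt{p_0}}\,\phi_2+o(1).
\]
By (\ref{eq:X}), $u_\omega-u_{-\omega}=i\lambda\phi_1+o(1)$. Apply the unitary $\MC$, which preserves the norm of the error. By (\ref{eq:eig}) and $e^{i\omega L}=i$,
\[
\lambda\,\MC\phi_1=u_\omega+u_{-\omega}+o(1).
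\]
If $\gamma<\pi$, the inner product of $\phi_2$ with the right side is $2\sqrt{p_0}+2i\kappa/\sqrt{p_0}+o(1)$. Its modulus is $(2+o(1))K$, because $\kappa>0$ is fixed and $p_0\to0$. If $\gamma=\pi$, then $\kappa=F=0$ and $K=1$, and the inner product of $w$ with the right side is $2+o(1)$. In both cases $|a|=(2+o(1))K/\lambda\to2\sqrt2/3$. Thus $h(t_n)\to1/9$. \hfill$\square$

\end{document}
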